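\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\Av}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\s}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{THEOREM}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent Proof:}{\hfill$\square$\vskip.4cm}
\begin{document}

\begin{center}{\sc\Large A Lower Bound on Mutual Information\\ and the Range of the\\[3pt] Bianchi--Contucci--Giardin\`a Condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
Consider $N$ Ising spins with a pair interaction of energy $O(N)$, at any positive temperature. We prove that the mutual information across every cut is at least a constant times the sum of the squared couplings across it, once a fixed small fraction of the sites is discarded. This limits the range of the subadditivity condition
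$$\omega_N(H_N)\ge\omega_N(H_{N_1}+H_{N_2}).$$
It fails for the Sherrington--Kirkpatrick model and for the Hopfield model at positive load, even on average, for every coupling of the disorders, and after any sufficiently small extensive perturbation. For the Hopfield model with a nondecreasing number $M(N)=O(N)$ of patterns, inherited by the subsystems, we find exactly when the averaged condition can be met by adding constants $O(N)$ to the energy. The criterion is $\sum M(N)/N^2<\infty$ at high temperature or in a field along a pattern. In zero field it is $\sum\sqrt{M(N)}/N^{3/2}<\infty$ at the critical temperature, and boundedness of $M$ below it.
\end{abstract}

\section{Introduction}
After the work of Guerra and Toninelli \cite{GT}, Bianchi, Contucci and Giardin\`a \cite{BCG} showed that $\ln Z_N$ is subadditive as soon as the Gibbs state satisfies
\begin{equation}\label{bcg}
\omega_N(H_N)\ge\omega_N(H_{N_1}+H_{N_2})\qquad\text{whenever }N=N_1+N_2 .
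\end{equation}
They checked (\ref{bcg}) for convex functions of finitely many order parameters, and reached further models by uniform approximation. Their last remark sets aside the Hopfield model with $\gamma N$ patterns because of the form of its Hamiltonian. However, the passage from (\ref{bcg}) to subadditivity does not use that form. One may therefore ask whether (\ref{bcg}) can still be arranged, perhaps on average, with well chosen disorder in the subsystems, or after a small change of the Hamiltonian. We show that it cannot, and we determine how many patterns the condition tolerates. The limit itself is known to exist, by \cite{ST,Ko} for $M=o(N)$ and by the recent papers \cite{BD,A+} at positive load, so its absence is not the obstruction.

The obstruction is the information shared by the two subsystems. Area laws bound this quantity from above \cite{WVHC,YR}, and it has been studied numerically for lattice models \cite{WTV}. Our main tool is a bound from below, valid for every stable pair interaction, every cut and every temperature. We know of no earlier lower bound of this generality. The closest work is that of Jain, Koehler and Risteski \cite{JKR}. Sharpening \cite{BM}, they bound the error of the mean-field approximation from above in terms of $\sum J_{ij}^2$. They also reverse their argument for one model, and deduce a lower bound on conditional covariances from the known high temperature Sherrington--Kirkpatrick pressure. We borrow this reversal, but replace the exact solution by an estimate which needs no knowledge of the phase and which isolates the couplings across a given cut.

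\section{Definitions and Results}
Let $\Sigma_N=\{\pm1\}^N$ and fix $\beta>0$. A Hamiltonian $H_N:\Sigma_N\to\R$ has partition function $Z_N=\sum_\s e^{-\beta H_N(\s)}$, pressure $\alpha_N=N^{-1}\ln Z_N$ and Gibbs state $\omega_N$. We write $\osc f=\max_{\Sigma_N}f-\min_{\Sigma_N}f$, and $D(\cdot\|\cdot)$ for relative entropy. If $\rho$ is a probability on $\Sigma_N$ and $(A,B)$ is a partition of the sites, the mutual information is
$$I_\rho(A:B)=D(\rho\|\rho_A\otimes\rho_B)=\min_{\mu,\nu}D(\rho\|\mu\otimes\nu),$$
where $\rho_A,\rho_B$ are the marginals.

\begin{definition}
A pair function is $F(x)=\frac12x\cdot Jx+g\cdot x+F(0)$, with $g\in\R^N$ and $J$ symmetric with zero diagonal. It is $K$-stable if $\osc F\le KN$. For disjoint sets of sites $A,B$ we put
$$W_\eps(A,B)=\min_{|T|\le\eps N}\ \sum_{i\in A\setminus T,\ j\in B\setminus T}J_{ij}^2 .$$
\end{definition}

\begin{theorem}\label{info}
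For every $K>0$ and $\eps\in(0,1]$ there is $c_*=c_*(K,\eps)>0$ with the following property. Let $F$ be a $K$-stable pair function, let $R:\Sigma_N\to\R$ be arbitrary, and let $\rho\propto e^{F+R}$. Then, for every partition $(A,B)$,
$$I_\rho(A:B)\ \ge\ c_*\,W_\eps(A,B)-\osc R .$$
\end{theorem}

\begin{remark}
The temperature is absorbed in $F$. The deletion of sites is needed, since $F=N\s_1\s_2$ is $2$-stable and has $I\le\ln2$. So is stability, since $F=(\sum_i\s_i)^2$ has $I\le\ln(N+1)$. The order of the bound is optimal (Remark \ref{sharp}), but we make no attempt to optimize $c_*$.
\end{remark}

The next definition is a generous relaxation of (\ref{bcg}).

\begin{definition}\label{adm}
Let $(H_N)$ be random Hamiltonians with $\E\max|H_N|<\infty$ and $\inf_N\E\alpha_N>-\infty$. The sequence is admissible if there are constants $c_N=O(N)$ and, for every $N=N_1+N_2$, a coupling of $H_N,H_{N_1},H_{N_2}$ such that
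\begin{equation}\label{rel}
\E\,\omega_N(H_N+c_N)\ \ge\ \E\,\omega_N(H_{N_1}+c_{N_1}+H_{N_2}+c_{N_2}).
\end{equation}
Here $H_{N_1}$ acts on the first $N_1$ spins and $H_{N_2}$ on the others.
\end{definition}

\begin{theorem}\label{nec}
Fix $K,\eps$ as above and numbers $w_N\ge0$. Suppose that for all large $N$ and each $n\in[N/3,2N/3]$, with probability at least $1/2$, we have $-\beta H_N=F+R$ with $F$ a $K$-stable pair function and
$$W_\eps(\{1,\dots,n\},\{n+1,\dots,N\})\ge w_N,\qquad \osc R\le c_*w_N/2 .$$
If $(H_N)$ is admissible, then $\sum_Nw_N/N^2<\infty$.
\end{theorem}

The Hopfield model shows that this criterion is sharp. We use the normalization of \cite{BCG}, in which the Curie--Weiss critical point is $\beta=1/2$, and allow a field $h\ge0$:
\begin{equation}\label{hop}
H_N=-N\sum_{\mu=1}^{M(N)}(m_N^\mu)^2-hNm_N^1,\qquad m_N^\mu=\frac1N\sum_{i=1}^N\xi_i^\mu\s_i .
\end{equation}
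The $\xi_i^\mu$ are independent symmetric signs. In the {\em natural coupling}, a subsystem of $n$ sites uses the restrictions of the first $M(n)$ patterns.

\begin{theorem}\label{thr}
Consider (\ref{hop}) with $M(N)\ge1$ nondecreasing and $O(N)$.
\begin{enumerate}
\item[(i)] For all $\beta$ and $h$, admissibility implies $\sum_NM(N)/N^2<\infty$.
\item[(ii)] The model is admissible through the natural coupling if and only if
$$\begin{array}{lll}
{\rm(a)}&\sum_NM(N)/N^2<\infty,&\text{when $h>0$ or $\beta<1/2$;}\\[3pt]
{\rm(b)}&\sum_N\sqrt{M(N)}/N^{3/2}<\infty,&\text{when $h=0$ and $\beta=1/2$;}\\[3pt]
{\rm(c)}&\sup_NM(N)<\infty,&\text{when $h=0$ and $\beta>1/2$.}
\end{array}$$
\item[(iii)] Let $h=0$, $\beta<1/2$ and $a_*=\log_2(2-2\beta)$. If (\ref{rel}) holds for all decompositions with the natural coupling and $c_N=0$, then $M(N)\le N^{a_*+o(1)}$. For each $a\in(0,a_*)$ it holds in this form for some $M(N)$ of order $N^a$.
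\end{enumerate}
\end{theorem}

Thus in region (a) one can have about $N/(\ln N)^2$ patterns, while no coupling allows $N/\ln N$. In regions (b) and (c), for couplings other than the natural one, we prove only (i).

\section{Proof}
We first discard a few sites, so that stability becomes a bound on the operator norm. Let $\ell_i(x)=(Jx)_i+g_i$ be the local fields and put $L=1+40K/\eps$.

\begin{lemma}\label{groth}
There is a set $V$ of sites with $|V^c|\le\eps N/2$ such that $\|(J_{ij})_{i,j\in V}\|\le L$ and $\sum_{i\in V}\ell_i(x)^2\le L^2N$ for all $x\in[-1,1]^N$.
\end{lemma}
\begin{proof}
$F$ is affine in each variable, so $|F-F(0)|\le KN$ on $[-1,1]^N$. Taking even and odd parts gives $|x\cdot Jx|\le2KN$ and $|g\cdot x|\le KN$. By polarization the bilinear form $y\cdot(Jx+x_0g)$, in the variables $y$ and $(x_0,x)$, has norm at most $5KN$ for the supremum norms.

Grothendieck's theorem \cite[Section 2]{Pi} states that a real bilinear form of norm $1$ for the supremum norms is bounded by $2\|y\|_{L^2(p)}\|x\|_{L^2(p')}$, for some probability vectors $p,p'$. Hence
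$$|y\cdot(Jx+x_0g)|\le10KN\Big(\sum_{i\ge1}p_iy_i^2\Big)^{1/2}\Big(\sum_{i\ge0}p_i'x_i^2\Big)^{1/2}.$$
Let $V=\{i\ge1:p_i+p_i'\le4/(\eps N)\}$ and take $y$ supported in $V$. The first bound follows with $x_0=0$ and $x$ supported in $V$, and the second with $x_0=1$.
\end{proof}

\begin{definition}
A probability $\mu$ on $\{\pm1\}^U$, with $U\subset V$, is regular if $\mu(\s)\propto e^{F(\s,x)}$ for some $x\in[-1,1]^{U^c}$. For $\delta\in(0,1]$ we put $\eta(\delta)=e^{-2L/\sqrt\delta}/(8L)$.
\end{definition}

Linear statistics fluctuate under every regular measure. The proof is a Cram\'er--Rao argument, with a second moment estimate of the kind used by Chatterjee \cite{Ch}.

\begin{lemma}\label{anti}
Let $\mu$ be regular on $U$, let $\delta\in(0,1]$ and $\eta=\eta(\delta)$. There is an exceptional set $T\subset U$ with $|T|\le\delta N$ such that, for all $y\in\R^U$, the quantities $Y=y\cdot(\s-\mu(\s))$ and $r=(\sum_{i\in U\setminus T}y_i^2)^{1/2}$ satisfy
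$$\mu(|Y|\ge\eta r)\ge\eta^2,\qquad\text{and hence}\qquad\Var_\mu(Y)\ge\eta^4r^2 .$$
\end{lemma}
\begin{proof}
Put $t_i=\tanh\ell_i$, $v_i=1-t_i^2$ and $\partial_if=\frac12(f|_{\s_i=1}-f|_{\s_i=-1})$. Conditioning on the other spins gives $\mu((\s_i-t_i)f)=\mu(v_i\partial_if)$. For a unit vector $a$, the variable $X=\sum_ia_i(\s_i-t_i)$ therefore satisfies
\begin{equation}\label{ibp}
\mu(Xf)=\sum_ia_i\,\mu(v_i\partial_if).
\end{equation}
Taylor's formula and $|\tanh''|\le1$ give $|\partial_it_j-J_{ij}v_j|\le J_{ij}^2$. Take $f=X$ and use Lemma \ref{groth}, which also gives $\sum_{j\in U}J_{ij}^2\le L^2$ for $i\in U$:
$$\mu(X^2)\le1+\mu\Big(\Big|\sum_{i,j}a_iv_iJ_{ij}a_jv_j\Big|\Big)+\sum_{i,j}|a_ia_j|J_{ij}^2\le1+L+L^2\le4L^2 .$$

Let $T=\{i\in U:\mu(\ell_i^2)>L^2/\delta\}$, so that $|T|\le\delta N$. Since $v_i\ge e^{-2|\ell_i|}$, Jensen's inequality gives $\mu(v_i)\ge8L\eta$ outside $T$. We may assume $r=1$. Choose $a_i=y_i1_{i\notin T}$ and $f=\max(-3,\min(Y,3))$. Then $a_i\partial_if\ge0$ everywhere, and $a_i\partial_if=a_i^2$ on $\{|Y|\le1\}$. With $p=\mu(|Y|\ge\eta)$, equation (\ref{ibp}) gives
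$$8L\eta-p\le\mu(Xf)\le2L\sqrt{\eta^2+9p}.$$
This is impossible if $p<\eta^2$, because $1+2\sqrt{10}<8$.
\end{proof}

Applying this on both sides of the cut shows that a regular measure is far from all products.

\begin{lemma}\label{gap}
There are numbers $G(\delta)\in(0,1)$, depending only on $L$ and $\delta\in(0,1]$, with $\ln(1/G(\delta))\le C_L\,e^{3L/\sqrt\delta}$, such that
$$D(\mu\otimes\nu\|\omega)\ge G(\delta)\,W_{2\delta}(A\cap U,B\cap U)$$
for every regular $\omega$ on $U$ and all laws $\mu,\nu$ of the spins in $A\cap U$ and $B\cap U$.
\end{lemma}
\begin{proof}
Call the two groups of spins $\s$ and $\tau$, and omit the fixed argument $x$ of $F$. By compactness we may assume that $(\mu,\nu)$ minimizes the left side. Let $m=\mu(\s)$ and $m'=\nu(\tau)$. Minimality in each factor gives $\mu\propto e^{F(\s,m')}$ and $\nu\propto e^{F(m,\tau)}$. Thus $\mu$ is regular, and
$$\omega\propto e^{Y\cdot(\tau-m')}\,\mu\otimes\nu,\qquad Y_j=\sum_{i\in A\cap U}J_{ij}(\s_i-m_i).$$
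For $t\in[0,1]$ the measure $\nu_{t,\s}\propto e^{tY\cdot\tau}\nu\propto e^{F(m+t(\s-m),\tau)}$ is regular too. The exponent $Y\cdot(\tau-m')$ is centered under $\nu$, so Jensen's inequality and Taylor's formula give
$$D(\mu\otimes\nu\|\omega)=\ln(\mu\otimes\nu)\big(e^{Y\cdot(\tau-m')}\big)\ge\mu\Big(\int_0^1(1-t)\Var_{\nu_{t,\s}}(Y\cdot\tau)\,dt\Big).$$

Put $\eta=\eta(\delta)$ and $\delta'=\delta\eta^2/2$. Let $\Av$ average over $\s\sim\mu$ and over an independent $t$ of density $2(1-t)$. If $T$ is the random exceptional set of $\nu_{t,\s}$ at level $\delta'$, Lemma \ref{anti} bounds the last expression from below by
$$\tfrac12\,\eta(\delta')^4\ \Av\sum_{j\in(B\cap U)\setminus T}Y_j^2 .$$
Let $T_1$ be the exceptional set of $\mu$ at level $\delta$, and let $r_j^2=\sum_{i\in(A\cap U)\setminus T_1}J_{ij}^2$. Let $T_2$ be the set of sites that belong to $T$ with probability greater than $\eta^2/2$. Since $|T|\le\delta'N$, we have $|T_2|\le\delta N$. For $j\notin T_2$, Lemma \ref{anti} shows that the event $\{j\notin T,\ |Y_j|\ge\eta r_j\}$ has probability at least $\eta^2/2$. Finally $\sum_{j\in(B\cap U)\setminus T_2}r_j^2\ge W_{2\delta}(A\cap U,B\cap U)$. The claim follows with $G(\delta)=\frac14\eta^4\eta(\delta')^4$, which obeys the stated estimate.
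\end{proof}

The next lemma is a two-block form of the correlation rounding inequality \cite{RT,JKR}.

\begin{lemma}\label{pin}
Let $A'\subset A$ and $B'\subset B$. Draw $p,q$ independently and uniformly in $[0,1]$, and form $U$ by keeping each site of $A'$ with probability $p$ and each site of $B'$ with probability $q$, independently. Let $C_{ij}$ be the covariance of $\s_i,\s_j$ under $\rho(\cdot\,|\,\s_{U^c})$. Then, averaging over $U$ and over an independent $\s\sim\rho$,
$$\Av\sum_{i\in A',\,j\in B'}C_{ij}^2\le2I_\rho(A:B).$$
\end{lemma}
\begin{proof}
Give the sites of $A'\cup B'$ independent uniform labels in $[0,1]$. Order $A$ by listing first $A\setminus A'$ and then $A'$ by decreasing label, and order $B$ likewise. By the chain rule, $I_\rho(A:B)$ is the sum over $(i,j)\in A\times B$ of the mutual information of $\s_i$ and $\s_j$ given the predecessors of $i$ in $A$ and of $j$ in $B$.

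Keep only the terms in $A'\times B'$. If $i,j$ have labels $p,q$, the other unconditioned sites are distributed as $U\setminus\{i,j\}$. Now $C_{ij}=0$ unless $i,j\in U$, and by Pinsker's inequality the mutual information of two spins is at least half their squared covariance. So the mean of the $(i,j)$ term is at least $\frac12\Av C_{ij}^2$.
\end{proof}

\noindent{\bf Proof of THEOREM \ref{info}.}
Write $I=I_\rho(A:B)$ and $w(s)=W_s(A\cap V,B\cap V)$. The function $w$ is nonincreasing and $w(\eps/2)\ge W_\eps(A,B)$. Fix $s\ge0$ and $\delta\in(0,1]$. Let $A'\subset A\cap V$ and $B'\subset B\cap V$ be the sets left by a deletion attaining $w(s)$, and take $U$ as in Lemma \ref{pin}.

Let $\rho'=\rho(\cdot\,|\,\s_{U^c})$, let $\pi$ be the product of its marginals on $A\cap U$ and $B\cap U$, and let $\omega$ be the regular measure with $x=\s_{U^c}$. The entropy of $\pi$ is at least that of $\rho'$, and $\rho'\le e^{\osc R}\omega$. Hence
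$$D(\pi\|\omega)\le D(\rho'\|\omega)+\rho'(F)-\pi(F)\le\osc R+\sum_{i\in A',\,j\in B'}J_{ij}C_{ij}.$$
Lemmas \ref{gap} and \ref{pin} and the Cauchy--Schwarz inequality give
$$G(\delta)\,\Av W_{2\delta}(A\cap U,B\cap U)\le\osc R+\sqrt{2I\,w(s)} .$$
Let $T(U)$ be an optimal deletion on the left. At most $32\delta N$ sites lie in $T(U)$ with probability greater than $1/16$. If $i\in A'$ and $j\in B'$ are not among them, both lie in $U\setminus T(U)$ with probability at least $\frac14-\frac2{16}=\frac18$. Therefore
\begin{equation}\label{step}
\tfrac18G(\delta)\,w(s+32\delta)\le\osc R+\sqrt{2I\,w(s)} .
\end{equation}

The value $w(s)$ may be much larger than $w(s+32\delta)$, so we iterate. Put $\Theta=I+\osc R$. We may assume $\Theta\le w(\eps/2)$, since otherwise the theorem holds with any $c_*\le1$. For $s\le\eps/2$, inequality (\ref{step}) then gives
$$w(s+32\delta)\le\frac{20}{G(\delta)}\sqrt{\Theta\,w(s)} .$$
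Take $\delta_k=\eps k^{-3/2}/200$, $s_0=\eps/2$ and $s_k=s_{k-1}-32\delta_k$. All the $s_k$ are positive, and induction yields
$$w(\eps/2)\le\Theta^{1-2^{-n}}\,w(0)^{2^{-n}}\prod_{k=1}^n\Big(\frac{20}{G(\delta_k)}\Big)^{2^{1-k}} .$$
By Lemma \ref{gap}, $\ln(1/G(\delta_k))\le Ce^{Ck^{3/4}}$ with $C=C(K,\eps)$. So the product converges to a finite number depending only on $K$ and $\eps$, which we call $1/c_*$. Letting $n\to\infty$ gives $c_*w(\eps/2)\le\Theta$.\hfill$\square$

\medskip
\noindent{\bf Proof of THEOREM \ref{nec}.}
Let $I_N(n)$ be the mutual information under $\omega_N$ between the first $n$ spins and the others. We have
$$I_N(N_1)\le D(\omega_N\|\omega_{N_1}\otimes\omega_{N_2})=\ln\frac{Z_{N_1}Z_{N_2}}{Z_N}-\beta\,\omega_N(H_N-H_{N_1}-H_{N_2}).$$
With $a_N=\E\ln Z_N-\beta c_N$, condition (\ref{rel}) thus implies, whatever the coupling,
\begin{equation}\label{def}
\E I_N(n)\le a_n+a_{N-n}-a_N .
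\end{equation}
For any sequence $(a_N)$, the numbers $S_N=\frac1{N(N+1)}\sum_{n\le N}a_n$ satisfy
\begin{equation}\label{tel}
\frac1{N^3-N}\sum_{n=1}^{N-1}(a_n+a_{N-n}-a_N)=S_{N-1}-S_N .
\end{equation}
Here $S_N$ is bounded below, so $\sum_NN^{-3}\sum_n\E I_N(n)<\infty$. For large $N$, Theorem \ref{info} gives $\E I_N(n)\ge c_*w_N/4$ for at least $N/4$ values of $n$.\hfill$\square$

\medskip
The series in Theorem \ref{nec} is the one that occurs, as a sufficient condition, in the near-subadditivity lemma of de Bruijn and Erd\H os \cite{BE}.

\section{Applications}
We now turn to the model (\ref{hop}). Write $M=M(N)$, $b=2\beta$, $\xi_i=(\xi_i^\mu)_{\mu\le M}$ and $\Gamma=N^{-1}\sum_i\xi_i\xi_i^{T}$. Constants $C$ do not depend on $N$. By \cite[Theorem 4.6.1]{Ve}, with probability at least $1-2e^{-t^2}$,
\begin{equation}\label{rm}
\|\Gamma-1\|\le C\max(z,z^2),\qquad z=(\sqrt M+t)/\sqrt N .
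\end{equation}
Put $u_N^\mu=\E\,\omega_N(N(m_N^\mu)^2)-1$. These numbers have a common value $u_N$ for $\mu\ge2$, and also for $\mu=1$ if $h=0$ and $M\ge2$. If $M=1$ we set $u_N=0$.

Overlap estimates of the following type go back to \cite{Ko,BG} and, at the critical point, to \cite{Ta}. We prove the form we need.

\begin{lemma}\label{ov}
Along any sequence with $M\ge2$ and $M/N\to0$, in the three regions of Theorem \ref{thr}(ii), eventually
$${\rm(a)}\ u_N\le C,\qquad{\rm(b)}\ C^{-1}\le u_N\sqrt{M/N}\le C,\qquad{\rm(c)}\ u_N\ge N/(CM).$$
If $h=0$ and $b<1$, then $u_N\to b/(1-b)$.
\end{lemma}
\begin{proof}
Let $P=\ln(2^{-N}Z_N)$. We use three bounds. First, for $\kappa\in(0,1]$ put $\varphi(\kappa)=\sup_t(\ln\cosh t-\kappa t^2/2)$. If $Q$ is a convex quadratic polynomial on $\R^M$, then $e^Q$ is a positive mixture of exponentials of linear functions. Hence
\begin{equation}\label{up}
2^{-N}\sum_\s e^{Q(\sqrt N\,m_N)}\le e^{N\varphi(\kappa)}\,\Av e^{Q(x)},\qquad x\sim{\cal N}(0,\kappa\Gamma).
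\end{equation}
Second, let $y\ge0$ be the largest root of $y=b\tanh y+\beta h$. Dropping the patterns $\mu\ge2$ and replacing $(m_N^1)^2$ by its tangent at $\tanh y$ gives
\begin{equation}\label{cw}
P\ge Np_0,\qquad p_0=\ln\cosh y-\tfrac b2\tanh^2y .
\end{equation}
Third, if $h=0$ then $e^P=\Av\prod_i\cosh(\sqrt{b/N}\,z\cdot\xi_i)$ with $z$ standard Gaussian. The Gibbs variational principle with the trial law ${\cal N}(0,\tau\,{\rm Id})$, and $\ln\cosh t\ge t^2/2-t^4/12$, give
\begin{equation}\label{low}
P\ge\frac M2\big(\ln\tau+1-(1-b)\tau\big)-\frac{b^2\tau^2M^2}{4N}\qquad(\tau>0).
\end{equation}

(a) Take $\kappa=(\tanh y)/y$, with $\kappa=1$ if $y=0$. Then $b\kappa<1$, the supremum defining $\varphi(\kappa)$ is attained at $y$, and
$$p_0=\varphi(\kappa)+\frac{\kappa\beta^2h^2}{2(1-b\kappa)} .$$
Choose $\theta\in(0,1)$ with $b\kappa(1+\theta)^4<1$, and suppose $\|\Gamma-1\|\le\theta$. Let $q=(\Gamma_{\mu1})_{\mu\ge2}$, so that $|q|\le\theta$. In (\ref{up}) we have $(x_\mu)_{\mu\ge2}=x_1q+x'$, where $x'$ is independent of $x_1\sim{\cal N}(0,\kappa)$ and has covariance at most $\kappa(1+\theta)$. With $b'=b(1+4|q|^2/\theta)\le b(1+\theta)^4$,
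\begin{align*}
Q(x)&:=\tfrac b2x_1^2+\beta h\sqrt Nx_1+\tfrac b2(1+\theta)|x_1q+x'|^2\\
&\le\tfrac{b'}2x_1^2+\beta h\sqrt Nx_1+\tfrac b2(1+\theta)^2|x'|^2 .
\end{align*}
Gaussian integration gives $\ln\Av e^Q\le CM+N\kappa\beta^2h^2/(2-2b'\kappa)$. For $Y=N\sum_{\mu\ge2}(m_N^\mu)^2$, inequalities (\ref{up}) and (\ref{cw}) then yield
$$\beta\theta\,\omega_N(Y)\le\ln\omega_N(e^{\beta\theta Y})\le C(M+N|q|^2).$$
Now $\E N|q|^2=M-1$. The event $\|\Gamma-1\|>\theta$ is exponentially unlikely by (\ref{rm}), and $Y\le NM$ always. So $(M-1)(1+u_N)=\E\omega_N(Y)\le CM$.

For the other statements $h=0$. The function $\bar P(b)=\E P$ is convex, with $\bar P(0)=0$ and $\bar P'(b)=\frac M2(1+u_N)$.

(b) Put $s=\sqrt{M/N}$. The bounds $\ln\cosh t\le|t|$ and $\ln\cosh t\le t^2/2-\min(t^2,t^4)/C$ imply $\varphi(\kappa)\le C(1/\kappa-1)^2$. Also $\|\Gamma\|\ge1$ and $\E(\|\Gamma\|-1)^2\le Cs^2$. For $0<t<1$ and $b\ge1-t$, the choice $\kappa=(1-t)/(b\|\Gamma\|)$ in (\ref{up}) gives $P\le N\varphi(\kappa)+\frac M2\ln\frac1t$. Thus, for fixed $\Lambda$ and small $s$,
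$$\bar P(1+s)\le\frac M2\ln\frac1s+CM,\qquad\bar P(1-\Lambda s)\le\frac M2\ln\frac1{\Lambda s}+CM,$$
with $C$ independent of $\Lambda$. By (\ref{low}) with $\tau=1/s$ we have $\bar P(1)\ge\frac M2\ln\frac1s$. Choose $\ln\Lambda=2C+2$. Convexity gives $M/(\Lambda s)\le\bar P'(1)\le CM/s$.

(c) Here $p_0>0$, and $b\bar P'(b)\ge\bar P(b)\ge Np_0$.

Finally let $b<1$. Then $\bar P\le\ln\E e^P\le-\frac M2\ln(1-b)$, by independence of the patterns and (\ref{up}) with one pattern and $\kappa=1$. Inequality (\ref{low}) with $\tau=1/(1-b)$ matches this up to $O(M^2/N)$. The convex functions $\bar P/M$ therefore converge to $-\frac12\ln(1-b)$ on $(0,1)$, together with their derivatives.
\end{proof}

\noindent{\bf Proof of THEOREM \ref{thr}.}
(i) The pair function $F=-\beta H_N$ has $J_{ij}=b\,\xi_i\cdot\xi_j/N$ and $\osc F\le\beta(\|\Gamma\|+2h)N$. By (\ref{rm}) it is $K$-stable with probability tending to one, for some fixed $K$.

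Call a pair $i\le n<j$ heavy if $(\xi_i\cdot\xi_j)^2\ge M/2$. By the Paley--Zygmund inequality this has probability at least $1/12$, and these events are pairwise independent. For $N/3\le n\le2N/3$ there are at least $2N^2/9$ pairs. By Chebyshev's inequality at least $N^2/60$ of them are heavy, with probability tending to one uniformly in $n$. Deleting $N/120$ sites removes at most $N^2/120$ pairs. Hence
\begin{equation}\label{whop}
W_{1/120}(\{1,\dots,n\},\{n+1,\dots,N\})\ge\beta^2M/60,
\end{equation}
and Theorem \ref{nec} applies with $R=0$.

(ii) The law of the model is invariant under permutations of the sites. So for a block of $n$ sites $\E\,\omega_N(n(m_n^\mu)^2)=1+\frac{n-1}{N-1}u_N^\mu$. With $M_l=M(N_l)$, the natural coupling therefore gives
\begin{equation}\label{d}
d:=\E\,\omega_N(H_{N_1}+H_{N_2}-H_N)=M-M_1-M_2+\frac{\sum_\mu u_N^\mu}{N-1}+d^*,
\end{equation}
where
$$d^*=d^*(N_1,N_2)=u_N\sum_{l=1,2}\frac{N_l-1}{N-1}\,(M-M_l).$$
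The fraction in (\ref{d}) is bounded, since $0\le\sum_\mu(1+u^\mu_N)\le N\E\|\Gamma\|$. We may add $\pm M(N)$ and a constant to $c_N$. So the question is whether some $c_N=O(N)$ satisfies
\begin{equation}\label{cob}
c_N-c_{N_1}-c_{N_2}\ge d^*(N_1,N_2)\qquad\text{for all }N_1,N_2 .
\end{equation}

{\em Sufficiency.} Since $M$ is nondecreasing, each of the three conditions implies $M=o(N)$. Put $\lambda_N=C/N$, $C/\sqrt{NM(N)}$ and $C$ in cases (a), (b) and (c). This sequence is nonincreasing, and $u_N\le N\lambda_N$ for large $C$, by Lemma \ref{ov} in the first two cases and trivially in the third. Define
$$c_N=N\sum_{k=2}^N\lambda_k\big(M(k)-M(k-1)\big).$$
Then $c_N-c_{N_1}-c_{N_2}\ge\lambda_N\sum_lN_l(M-M_l)\ge d^*$. The series converges by summation by parts. In case (b) one first uses $(x-x')/\sqrt x\le2(\sqrt x-\sqrt{x'})$ for $x\ge x'>0$.

{\em Necessity.} Case (a) is (i). In the other cases (i) gives $M=o(N)$, and we may assume $M\to\infty$. By Lemma \ref{ov}, $d^*\ge0$ for large $N$. Applying (\ref{tel}) to $a_N=-c_N$, we get from (\ref{cob})
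$$\sum_N\frac{u_N}{N^3}\sum_{n<N}\frac{n-1}{N-1}\big(M(N)-M(n)\big)<\infty .$$
Keep the terms with $2^j\le N<2^{j+1}$ and $n\le2^{j-1}$, for large $j$. In case (b), Lemma \ref{ov} and $(x-x')/\sqrt x\ge\sqrt x-\sqrt{x'}$ give
$$\sum_j2^{-j/2}\Big(\sqrt{M(2^j)}-\sqrt{M(2^{j-1})}\Big)<\infty .$$
Summation by parts gives $\sum_j2^{-j/2}\sqrt{M(2^j)}<\infty$, which is condition (b). In case (c) we get $\sum_j(1-M(2^{j-1})/M(2^j))<\infty$. The product of the ratios $M(2^{j-1})/M(2^j)$ is then positive, so $M$ is bounded.

(iii) We must decide when $d\le0$ for all decompositions. For $h=0$ and $M\ge2$, equation (\ref{d}) reads
\begin{equation}\label{d0}
d=M-M_1-M_2+u_N\Big[M-\sum_l\frac{N_l-1}{N-1}M_l\Big].
\end{equation}
Suppose that $d\le0$ always and that $M\to\infty$. By (i) and Lemma \ref{ov}, $u_N\to b/(1-b)$. Taking $N_1=N_2$ gives $\limsup_nM(2n)/M(n)\le2-b$, which proves the first claim.

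Conversely, let $0<a<a_*$, and choose $r>b/(1-b)$ with $2^a\le(2+r)/(1+r)$. Put $M(N)=M_0+\lfloor\zeta N^a\rfloor$, with an integer $M_0\ge2+3r$ and $\zeta>0$ small. If $\zeta N^a<1$, the three systems have the same number of patterns and $d\le0$ by convexity, as in \cite{BCG}. Otherwise $M/N\le M_0\zeta^{1/a}+\zeta$, so for small $\zeta$ we have $M\le N$ and, by Lemma \ref{ov}, $u_N\le r$. The bracket in (\ref{d0}) is nonnegative. Writing $\theta_l=N_l/N$ and $\theta_{1,2}=(1\pm z)/2$, we obtain
$$d\le2+3r-M_0-\zeta N^a\psi(z),\qquad\psi(z)=\sum_l(\theta_l^a+r\theta_l^{a+1})-1-r .$$
It remains to check that $\psi\ge0$. On $[-1,1]$ we have $\psi(z)=\sum_{k\ge0}\psi_kz^{2k}$, where $\psi_0=2^{-a}(2+r)-1-r\ge0$ and
$$\psi_k=2^{1-a}\binom a{2k}\Big(1-\frac{r(a+1)}{2(2k-1-a)}\Big),\qquad k\ge1 .$$
Since $0<a<1$, the binomial coefficient is negative, and the last factor increases to $1$. So there is $k_0\ge0$ with $\psi_k\ge0$ for $k\le k_0$ and $\psi_k\le0$ for $k>k_0$. It follows that $\psi(z)\ge z^{2k_0}\psi(1)=0$.\hfill$\square$

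\begin{remark}\label{sharp}
Let $h=0$, $\beta<1/2$ and $2\le M=o(N)$. Comparing $\omega_N$ with the uniform measure gives $\E I_N(n)\le\beta M(1+u_N)\le CM$. In view of (\ref{whop}), Theorem \ref{info} has the correct order at all these scales. At scale $N$ it is matched by the trivial bound $I\le N\ln2$.
\end{remark}

\subsection{Examples}
In each model below, the hypothesis of Theorem \ref{nec} holds at every $\beta>0$ with $R=0$ and $w_N=wN$ for some $w>0$. It then also holds for any Hamiltonians $\tilde H_N$, of whatever form, such that
$$\max_\s|\tilde H_N(\s)-H_N(\s)|\le\frac{c_*w}{4\beta}\,N .$$
No such sequence is admissible. In fact, by (\ref{def}), condition (\ref{rel}) cannot even hold for all large equal splits, since $a_N/N$ would decrease by a fixed amount at each doubling of $N$. These models are thus also beyond the uniform approximation used in \cite{BCG} for polynomial and continuous interactions.

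\begin{enumerate}
\item {\bf The Hopfield model at positive load.}
For $M(N)=\lceil\gamma N\rceil$ with $\gamma>0$, inequality (\ref{whop}) gives $w=\beta^2\gamma/60$.

\item {\bf The Sherrington--Kirkpatrick model.}
Here $J_{ij}=\beta z_{ij}/\sqrt N$, with independent standard Gaussians $z_{ij}$, $i<j$, and any constant field. Stability with high probability follows from a union bound over $\Sigma_N$. Counting the pairs with $z_{ij}^2\ge1/2$ as in (\ref{whop}) gives $w=\beta^2/240$.

\item {\bf Ising models on expanders.}
Take graphs of degree at most $\Delta$ in which every cut with both sides of size at least $N/3$ has at least $\kappa N$ edges. Put $J_{ij}=\pm\beta$ on the edges, with arbitrary signs. With $\eps=\kappa/(2\Delta)$ we get $w=\beta^2\kappa/2$, for every numbering of the vertices. So the obstruction does not require disorder.
\end{enumerate}

\end{document}
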